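# The Exponent 2/3 for Metric Projections Determined by Inexact Linear Inequalities with Auxiliary Variables

Claude

*Autonomous unpublished manuscript*

Let $C$ be a convex body in $\mathbf R^n$. Suppose that the metric projection onto $C$ is to be found from finitely many linear inequalities whose data are all subject to errors of size $\epsilon$. The system may depend on $\epsilon$ and may contain auxiliary variables, but its rows and auxiliary variables must be bounded. Without auxiliary variables the best accuracy attainable in general is of order $\epsilon^{1/2}$. We show that with them every convex body admits accuracy of order $(\epsilon\log(1/\epsilon))^{2/3}$. For $n\ge3$ the exponent $\frac23$ is best possible for a truncated circular cone and for most convex bodies in the sense of Baire category.

## 1. INTRODUCTION

In constrained approximation one seeks the point $P_Cf$ of a convex set $C$ nearest to a given $f$. If $C$ and $C'$ are at Hausdorff distance $d$, then adding the inequalities that characterize the two projections gives
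$$|P_Cf-P_{C'}f|^2\le d\,(|f-P_Cf|+|f-P_{C'}f|).\tag{1.1}$$
Daniel [7] showed that the resulting exponent $\frac12$ is sharp. He also observed that matters improve when errors are measured in the inequalities defining $C$, and he proved Lipschitz dependence for a fixed finite system under a rank condition. The constant depends on the system, however, so this says little about a curved set. Since stability belongs to the description as well as to the set, we ask how much of it can be gained by choosing the description well.

*We assume throughout that $C$ is a convex body in $\mathbf R^n$*, that is, a compact convex set with interior. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_1$ for the sum norm, and $\|\cdot\|$ for the maximum norm and its induced matrix norm. A finite system $Gw\le g$ in the unknown $w=(x,z)\in\mathbf R^n\times\mathbf R^N$ describes the set
$$C_0=\{x\mid G(x,z)\le g\text{ for some }z\}.$$
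A scale must be fixed, since multiplying the rows by a large number would make any errors negligible. We call the system *normalized* if
$$\|G\|\le1\quad\text{and}\quad\|z\|\le1\text{ for every solution }(x,z).\tag{1.2}$$
An *$\epsilon$-perturbation* is a system $G_\epsilon w\le g_\epsilon$ with $\|G_\epsilon-G\|\le\epsilon$ and $\|g_\epsilon-g\|\le\epsilon$. It describes a set $C_\epsilon$. We say that the system has *accuracy $\omega$* if every such $C_\epsilon$ is nonempty and
$$|P_{C_\epsilon}f-P_Cf|\le\omega(1+|f|)\quad\text{for all }f\text{ in }\mathbf R^n.\tag{1.3}$$
Let $E(C,\epsilon)$ be the infimum of these $\omega$ over all normalized systems, and let $E_0(C,\epsilon)$ be the infimum over those without auxiliary variables. Translating $C$, or replacing the bound 1 in Eq. (1.2) by another constant, changes $\epsilon$ and $\omega$ only by constant factors.

An example suggests what to expect. Approximating $C$ by a polytope and using Eq. (1.1) gives $E_0(C,\epsilon)=O(\sqrt\epsilon)$, and we shall see that this is sharp for the unit disc $U$. Now let $N=\lceil1/\epsilon\rceil$ and $e_k=(\cos(\pi k/N),\sin(\pi k/N))$, and consider
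$$\pm\langle x,e_k\rangle\le z_k\le3\quad(1\le k\le N),\qquad\frac\pi{2N}\sum z_k\le1.$$
For $y\ne0$ the Riemann sum $\frac\pi{2N}\sum\operatorname{sign}\langle y,e_k\rangle\,e_k$ equals $y/|y|+O(\epsilon)$. Hence $C_\epsilon$ lies between discs of radii $1\pm O(\epsilon)$. Let $y=P_{C_\epsilon}f\ne f$, and let $\lambda_k^\pm,\kappa_k,\lambda_0$ be multipliers for the three kinds of rows, with total sum $\Lambda$. Since $\kappa_k>0$ forces $\lambda_k^\pm=0$, the optimality conditions in $z$ give
$$\sum\kappa_k+\sum\Big|\frac{\pi\lambda_0}{2N}-\lambda_k^+-\lambda_k^-\Big|\le\epsilon\Lambda,$$
so that $\Lambda=O(\lambda_0)$. For all but boundedly many $k$, only the multiplier $\lambda_k^\pm$ matching the sign of $\langle y,e_k\rangle$ can be positive. The conditions in $x$ therefore give $f-y=\lambda_0(y/|y|+O(\epsilon))$, and so $E(U,\epsilon)=O(\epsilon)$.

One might hope that auxiliary variables always restore the exponent 1 in this way. They do not. In Section 2 we prove that for $n\ge3$ the cone
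$$Z=\{(\xi,\zeta)\in\mathbf R^{n-1}\times\mathbf R\mid|\xi|\le\zeta\le1\}$$
has $E(Z,\epsilon)\ge c\,\epsilon^{2/3}$, and that most convex bodies admit no exponent above $\frac23$. On the other hand, auxiliary variables always allow one to pass the exponent $\frac12$. In Sections 3 and 4 we prove that for every convex body and all small $\epsilon$,
$$E(C,\epsilon)\le c\,(\epsilon\log(1/\epsilon))^{2/3},$$
where $c$ depends on $C$.

Work since [7] gives conditions and moduli for the Lipschitz stability of a given system; see, for example, [2, 5, 6]. Auxiliary variables have been studied chiefly as a way of reducing the number of inequalities, both for polytopes [13] and for the circular cone [4]. Closest to our question is the work of Gouveia, Parrilo, and Thomas [9]. They note that the construction of [13] is not robust, and they obtain inner and outer approximations of a polytope from inexact factorizations. Their estimates concern the set, so through Eq. (1.1) they give the exponent $\frac12$ for the projection. We know of no earlier result that gives a larger exponent for all convex bodies, or that excludes the exponent 1 for all descriptions of some body.

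## 2. LIMITS ON THE ATTAINABLE ACCURACY

We begin with the lower bounds. The letter $c$ denotes a positive constant which may change from line to line. Neither it nor the constants in $O(\cdot)$ depend on $\epsilon$, $\omega$, or the system. A vector $u$ is *normal to $C$ at $x$* if $P_C(x+u)=x$.

*In this section $Gw\le g$ is a normalized system of accuracy $\omega>0$, and $\epsilon\le1$.* We may suppose $\omega$ small, since otherwise the lower bounds hold trivially. If $y=P_{C_0}f$ and $v=f-y$, the Kuhn–Tucker conditions provide a solution $w=(y,z)$, its slack vector $s=g-Gw$, and a multiplier $\lambda\ge0$ with $G^T\lambda=(v,0)$ and $\langle\lambda,s\rangle=0$. For any other solution $(\tilde y,\tilde z)$ with slack $\tilde s$, it follows that
$$\langle\lambda,\tilde s\rangle=\langle v,y-\tilde y\rangle.\tag{2.1}$$

LEMMA 2.2. *Given $M\ge1$, put $c_0=1/(3M^2)$. Let $w=(y,z)$ be any solution, with slack $s$. Let $\lambda\ge0$ satisfy $G^T\lambda=(v,0)$, and let $u$ be normal to $C$ at $x$. Suppose that $|x|,|y|,|u|\le M$ and $|v|\ge1/M$. If $s'\ge0$ and $\lambda'\ge0$ satisfy $\|s'-s\|\le c_0\epsilon$ and $\|\lambda'-\lambda\|_1\le c_0\epsilon$, then, with $c$ depending only on $M$,*
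$$\langle\lambda',s'\rangle\ge\langle v-u,x-y\rangle-c\,\omega\,(|v-u|+|x-y|+\omega).\tag{2.3}$$

*Proof.* Since $\|G\|\le1$ we have $\|\lambda\|_1\ge|v|$, so $\|\lambda'\|_1\ge1/(2M)$. Form $G_\epsilon$ by adding $(\lambda-\lambda')^TG/\|\lambda'\|_1$ to every row of $G$, and put $g_\epsilon=G_\epsilon w+s'$. By the choice of $c_0$ this is an $\epsilon$-perturbation. Moreover $y\in C_\epsilon$ and $G_\epsilon^T\lambda'=(v,0)$.

Let $y'=P_{C_\epsilon}(x+u)$ and $v'=x+u-y'$. Multiplying the perturbed inequalities by $\lambda'$ gives $\langle v,y'-y\rangle\le\langle\lambda',s'\rangle$, while $y\in C_\epsilon$ gives $\langle v',y'-y\rangle\ge0$. Hence $\langle\lambda',s'\rangle\ge\langle v-v',y'-y\rangle$. Finally, $|y'-x|=|v'-u|\le c\omega$ by Eq. (1.3). Q.E.D.

This already settles the case without auxiliary variables.

PROPOSITION 2.4. *For the unit ball $U$ of $\mathbf R^n$, $n\ge2$, one has $E_0(U,\epsilon)\ge c\sqrt\epsilon$.*

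*Proof.* Let $e(t)=(\cos t,\sin t,0,\dots,0)$ and $d=A\omega$, where $A$ is a large constant. Put $y=P_{C_0}(2e(-d))$, with slack $s$, and $y_1=P_{C_0}(2e(d))$, with multiplier $\lambda$.

A nonzero row with $\lambda_i>0$ determines a unit normal $\nu$ to $C_0$ at $y_1$. Applying Eq. (1.3) to $y_1+\nu$ shows that $\nu=e(d)+O(\omega)$. Since $v_0=2e(-d)-y$ is normal to $C_0$ at $y$,
$$s_i\le\langle\nu,y_1-y\rangle\le\langle\nu-v_0,y_1-y\rangle\le cd^2.$$
If $cd^2\le c_0\epsilon$, we may replace all these slacks by zero. Lemma 2.2 with $x=u=e(0)$ then gives $0\ge2\cos d\,(1-\cos d)-c\omega d$, which is false for large $A$. Thus $cA^2\omega^2>c_0\epsilon$. Q.E.D.

Auxiliary variables remove this obstruction, but a second one appears when a curved surface joins a vertex to a flat face.

THEOREM 2.5. *Suppose that there are a point $a$, a vector $\nu\ne0$, and twice continuously differentiable arcs $x(t),u(t)$, $0\le t\le1$, such that $u(t)$ is normal to $C$ at $a$, $\nu$ is normal to $C$ at $x(t)$, and*
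$$\langle u(t),a-x(t')\rangle=1-\cos(t-t').\tag{2.6}$$
*Then $E(C,\epsilon)\ge c\,\epsilon^{2/3}$ for $0<\epsilon\le1$. In particular this holds for $Z$ when $n\ge3$.*

*Proof.* For $Z$ take $a=0$, $\nu=(0,\dots,0,1)$, and
$$x(t)=(\cos t,\sin t,0,\dots,0,1),\qquad u(t)=(\cos t,\sin t,0,\dots,0,-1).$$

In the general case let $A\ge1$ be a constant to be fixed at the end. The other constants will not depend on it. Choose an integer $m$ such that $\rho=1-\cos(1/m)$ lies between $A\omega$ and $4A\omega$, and put $x_k=x(k/m)$, $u_k=u(k/m)$.

Let $y_k,v_k,w_k,s_k,\lambda_k$ be the Kuhn–Tucker quantities for $f=a+u_k$. Let the same letters with bars denote those for $f=x_k+\nu$. By Eq. (1.3), the vectors $y_k,v_k,\bar y_k,\bar v_k$ are within $O(\omega)$ of $a,u_k,x_k,\nu$, respectively. Equations (2.1) and (2.6) therefore give
$$\langle\lambda_k,\bar s_{k\pm1}\rangle=\rho+O(\omega).\tag{2.7}$$

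Consider next the sum of four nonnegative terms
$$W_k=\langle\lambda_k,s_{k+1}\rangle+\langle\lambda_{k+1},s_k\rangle+\langle\bar\lambda_k,\bar s_{k+1}\rangle+\langle\bar\lambda_{k+1},\bar s_k\rangle.$$
Writing $\partial$ for the forward difference in $k$, we find from Eq. (2.1) that
$$W_k=\langle\partial v_k,\partial y_k\rangle+\langle\partial\bar v_k,\partial\bar y_k\rangle\le\langle\partial u_k,\partial(y_k-a)\rangle+\langle\partial(\bar v_k-\nu),\partial x_k\rangle.$$
The first and second differences of $u_k$ and $x_k$ are $O(m^{-1})$ and $O(m^{-2})$. Summation by parts thus yields $\sum W_k\le c\omega/m\le cm\rho\omega$. Some three consecutive $W_k$ are therefore $O(\rho\omega)$, and after shifting the indices we have
$$W_{-1}+W_0+W_1\le c\rho\omega.\tag{2.8}$$

We apply Lemma 2.2 twice, with the following data:

(1) $\lambda=\frac12(\lambda_{-1}+\lambda_1)$, $\ w=(1-\rho)w_0+\rho\bar w_0$, $\ (x,u)=(a,u_0)$;

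(2) $\lambda=\bar\lambda_1+\rho\lambda_1$, $\ w=\frac12(\bar w_0+\bar w_2)$, $\ (x,u)=(x_1,\nu)$.

Up to errors $O(\omega)$, the pair $(v-u,\,x-y)$ equals, respectively,
$$\big(\tfrac12(u_{-1}+u_1)-u_0,\ \rho(a-x_0)\big)\quad\text{and}\quad\big(\rho u_1,\ x_1-\tfrac12(x_0+x_2)\big).$$
All four vectors are $O(\rho)$, and by Eq. (2.6) the right side of Eq. (2.3) is $\rho^2+O(\rho\omega)$ in both cases. By Eqs. (2.7) and (2.8), so is $\langle\lambda,s\rangle$. Thus no change permitted by the lemma can decrease $\langle\lambda,s\rangle$ by more than $c\rho\omega$.

Put $h=c_0\epsilon/\rho$. In case (1) take $\lambda'=\lambda$ and $s'=s-\rho\min(\bar s_0,h)$, the minimum being componentwise. This gives
$$\langle\lambda_1,\min(\bar s_0,h)\rangle\le c_1\omega.\tag{2.9}$$
In case (2) take $s'=s$ and $\lambda'=\lambda-\rho\kappa$. This gives
$$\langle\kappa,\bar s_0\rangle\le c\omega\quad\text{whenever }0\le\kappa\le\lambda_1\text{ and }\|\kappa\|_1\le h.\tag{2.10}$$

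Let $\kappa$ agree with $\lambda_1$ in the components where $\bar s_0$ exceeds $h$, and vanish elsewhere. By Eq. (2.9), $\|\kappa\|_1\le c_1\omega/h$. If $h^2\ge c_1\omega$, then Eq. (2.10) applies, and adding it to Eq. (2.9) gives $\langle\lambda_1,\bar s_0\rangle\le c\omega$. For large $A$ this contradicts Eq. (2.7). Hence $h^2<c_1\omega$, that is, $c_0^2\epsilon^2<16c_1A^2\omega^3$. Q.E.D.

COROLLARY 2.11. *Let $n\ge3$. For every $C$ in a dense $G_\delta$ subset of the convex bodies in $\mathbf R^n$, with the Hausdorff metric, the estimate $E(C,\epsilon)=O(\epsilon^\alpha)$ fails for each $\alpha>\frac23$.*

*Proof.* We first show that the bodies satisfying the hypothesis of Theorem 2.5 are dense. The vector $d=(4,0,\dots,0,1)$ has positive inner product with the normals $\nu$ and $u(t)$ of $Z$. Given a body $C_1$, choose a point $o$ close to it with $\langle d,o\rangle>\max_{x\in C_1}\langle d,x\rangle$.

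Let the linear map $T$ multiply $d$ by $\eta^2$ and the vectors orthogonal to $d$ by $\eta$. As $\eta\to0$, the set $o+TZ$ shrinks to $o$, and the directions of $T^{-1}\nu$ and $T^{-1}u(t)$ tend uniformly to that of $d$. For small $\eta$ the convex hull of $C_1$ and $o+TZ$ therefore satisfies the hypothesis, with data $o$, $T^{-1}\nu$, $o+Tx(t)$, $T^{-1}u(t)$.

It follows that, for each $j$, the set of $C$ with $E(C,\epsilon)>\epsilon^{2/3+1/j}$ for some $\epsilon<1/j$ is dense. It is open by Eq. (1.1). The convex bodies form a Baire space, and we take the intersection over $j$. Q.E.D.

## 3. A STABLE FACTORIZATION OF THE SLACK

We turn to the upper bound. *From now on the origin is interior to $C$, constants may depend on $C$, and $\omega$ is a sufficiently small positive parameter.* Put $L=\log(1/\omega)$ and
$$S(x,u)=1-\langle x,u\rangle,\qquad K=\{u\mid S(x,u)\ge0\text{ for all }x\text{ in }C\}.$$
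Yannakakis [13] showed that descriptions with auxiliary variables correspond to nonnegative factorizations of the slack $S$. We need an approximate factorization in which the variation of each factor is controlled by a convex function with bounded gradient.

PROPOSITION 3.1. *There are a set $I$ of at most $cL\omega^{-9n}$ indices, maps $p:K\to\mathbf R^I$ and $m:C\to\mathbf R^I$ with nonnegative components, and smooth convex functions $q$ on $K$ and $q^*$ on $C$, such that:*

(1) *the quantities $\|p\|_1$, $\|m\|$, $|q|$, $|q^*|$, $|\nabla q|$, $|\nabla q^*|$ are at most $c$;*

(2) *$0\le S(x,u)-\langle p(u),m(x)\rangle\le c\omega$ on $C\times K$;*

(3) *with $D(u',u)=q(u')-q(u)-\langle\nabla q(u),u'-u\rangle$, and $D^*$ defined likewise from $q^*$,*
$$|u'-u|^2+\|p(u')-p(u)\|_1^2\le cL^2D(u',u),$$
$$|x'-x|^2+\|m(x')-m(x)\|^2\le cL^2D^*(x',x).$$

The proof uses the fact that the interior of any convex body $Q$ carries a self-concordant barrier [12, Theorem 2.5.1]. This is a smooth convex function $\beta$ whose local norms $|h|_u=\langle\nabla^2\beta(u)h,h\rangle^{1/2}$ have the following properties [11, Sections 4.1 and 4.2]. Here $u,u'$ are interior points and $r=|u'-u|_u$.

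(a) If $|h|_u\le1$, then $u+h\in Q$.

(b) If $r<1$, then $(1-r)|h|_u\le|h|_{u'}\le|h|_u/(1-r)$.

(c) $\beta(u')-\beta(u)-\langle\nabla\beta(u),u'-u\rangle\ge r-\log(1+r)\ge\frac14\min(1,r)^2$.

(d) $\langle\nabla\beta(u),v-u\rangle\le c$ for all $v$ in $Q$.

Three other ingredients have precedents. Ellipsoids in a shrinking sequence of expansions of a body are used in [1], sampling from barrier ellipsoids in [10], and factorizations obtained by averaging in [8].

*Proof of Proposition* 3.1. Let $\gamma_0$ be the maximum of $S$ on $C\times K$, let $\gamma_j=4^{-j}\gamma_0$, and let $J\le cL$ be the first index with $\gamma_J\le\omega$. Take a barrier $\beta$ for $K$ with $\beta(0)=0$. Then $\beta_j(u)=\beta(u/(1+\gamma_j))$ is a barrier for $(1+\gamma_j)K$, and we write $|h|_{u,j}$ for its local norms.

For $u$ in $K$ we have $u+\gamma_jK\subset(1+\gamma_j)K$, so (d) gives $\gamma_j|\nabla\beta_j(u)|\le c$. Thus
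$$q(u)=|u|^2+L^{-1}\sum_{j=0}^J\gamma_j\beta_j(u)$$
satisfies (1). By (c),
$$D(u',u)\ge|u'-u|^2+\frac1{4L}\sum_{j=0}^J\gamma_j\min(1,|u'-u|_{u,j})^2.\tag{3.2}$$
Define $q^*$ and the norms $|h|^*_{x,j}$ in the same way from $C$. By (a), for $x$ in $C$ and $u$ in $K$,
$$|\langle x,h\rangle|\le(S(x,u)+\gamma_j)|h|_{u,j},\qquad|\langle h,u\rangle|\le(S(x,u)+\gamma_j)|h|^*_{x,j}.\tag{3.3}$$

We next split $S$ into nonnegative parts of sizes $\gamma_j$. Let $H_j(u)$ be the ellipsoid $\{v\mid|v-u|_{u,j}\le\frac14\}$. Let $\chi$ equal 1 on $(-\infty,3]$, vanish on $[4,\infty)$, and be linear in between, and put $\theta_j(x,v)=\chi(S(x,v)/\gamma_j)$. For $v$ in $H_j(u)$, Eq. (3.3) shows that $S(x,v)+\gamma_j$ lies between $\frac34$ and $\frac54$ times $S(x,u)+\gamma_j$. Consequently
$$\theta_j(x,v)=1\ \text{ if }S(x,u)\le2\gamma_j,\qquad\theta_j(x,v)=0\ \text{ if }S(x,u)\ge6\gamma_j.\tag{3.4}$$

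For $1\le j\le J$ put $\Omega_j(u)=H_{j-1}(u)\times H_j(u)\times H_j(u)$. For $\tau=(v_1,v_2,v_3)$ put
$$F_j(x,\tau)=\big(\theta_{j-1}(x,v_1)-\theta_j(x,v_2)\big)\big(S(x,v_3)-\gamma_j\big)+3\gamma_j\big(1-\theta_{j-1}(x,v_1)\big).$$
Let $\tau\in\Omega_j(u)$. By Eq. (3.4) the first factor is nonnegative, and it vanishes unless $2\gamma_j<S(x,u)<24\gamma_j$. In that range $0<S(x,v_3)-\gamma_j\le c\gamma_j$. Hence
$$0\le F_j(x,\tau)\le c\gamma_j,\qquad F_j(x,\tau)=3\gamma_j\ \text{ if }S(x,u)\ge24\gamma_j.\tag{3.5}$$

Let $t_j$ be the mean of $\theta_j(x,\cdot)$ over $H_j(u)$, and let $T_j=t_jS(x,u)+(1-t_j)\gamma_j$. Since $v_3$ has mean $u$, the mean of $F_j(x,\cdot)$ over $\Omega_j(u)$ is $T_{j-1}-T_j$. By Eq. (3.4), $T_0=S(x,u)$ and $0\le T_J\le6\omega$. Therefore
$$0\le S(x,u)-\sum_{j=1}^J\operatorname*{mean}_{\Omega_j(u)}F_j(x,\cdot)\le6\omega.\tag{3.6}$$

Now cut the bounded set $\bigcup_{u\in K}\Omega_j(u)\subset\mathbf R^{3n}$ into nonempty cells $V$ by a cubical grid of mesh $\omega^3$. Let $I$ consist of the pairs $i=(j,V)$, and define
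$$p_i(u)=\sqrt{\gamma_j}\;\frac{\operatorname{vol}(V\cap\Omega_j(u))}{\operatorname{vol}\Omega_j(u)},\qquad m_i(x)=\frac1{\sqrt{\gamma_j}}\inf_{\tau\in V}F_j(x,\tau).$$
The rest of (1) follows from Eq. (3.5) and $\sum\sqrt{\gamma_j}\le c$. On the set just cut, $F_j(x,\cdot)$ has Lipschitz constant at most $c/\omega$, so it varies by at most $c\omega^2$ on a cell. Thus Eq. (3.6) gives (2).

It remains to prove (3). If $r=|u'-u|_{u,j}\le\frac1{10}$, then by (b) the ellipsoid $H_j(u')$ lies between the concentric dilates of $H_j(u)$ with ratios $1\pm6r$. For every $r$, therefore, the uniform probability densities on the two ellipsoids differ by at most $c\min(1,r)$ in the $L^1$ norm. Passing to the products $\Omega_j$ and summing, we obtain
$$\|p(u')-p(u)\|_1\le c\sum_{j=0}^J\sqrt{\gamma_j}\,\min(1,|u'-u|_{u,j}).$$
The Schwarz inequality and Eq. (3.2) give the first half of (3).

For the second half it suffices, by the analog of Eq. (3.2) for $D^*$, to show that
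$$|F_j(x',\tau)-F_j(x,\tau)|\le c\gamma_j\min(1,r),\qquad r=|x'-x|^*_{x,j},\tag{3.7}$$
whenever $\tau\in\Omega_j(u)$ for some $u$ in $K$. By Eq. (3.5) we may assume $r\le\frac12$. If $S(x,u)\ge49\gamma_j$, then $S(x',u)\ge24\gamma_j$ by Eq. (3.3), and both values of $F_j$ equal $3\gamma_j$. Otherwise each component $v$ of $\tau$ has $|S(x,v)|\le c\gamma_j$. Applying Eq. (3.3) to the point $v/(1+\gamma_{j-1})$ of $K$ gives
$$|S(x',v)-S(x,v)|\le r\big(S(x,v)+\gamma_{j-1}+(1+\gamma_{j-1})\gamma_j\big)\le cr\gamma_j.$$
Equation (3.7) now follows from the formula for $F_j$. Q.E.D.

Let $\Gamma=\{(x,u)\in C\times K\mid S(x,u)=0\}$ be the set of boundary points of $C$ paired with their scaled normals. Moving these pairs by $O(\omega)$ lets us add $\omega(D+D^*)$ to the slack. We put
$$\sigma=\sqrt\omega,\qquad\delta=\omega^{3/2}/L.$$

COROLLARY 3.8. *There are at most $c\omega^{-2n}$ quadruples $(x_k,u_k,p_k,m_k)$, with $x_k,u_k$ in $\mathbf R^n$ and $p_k,m_k\ge0$ in $\mathbf R^I$, having the following properties. The norms $|x_k|,|u_k|,\|p_k\|_1,\|m_k\|$ are at most $c$, and every point of $\Gamma$ is within $c\omega$ of some $(x_k,u_k)$. If*
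$$R_{kl}=S(x_l,u_k)-\langle p_k,m_l\rangle,$$
$$\Delta_{kl}=\sigma+|x_k-x_l|+|u_k-u_l|+\|p_k-p_l\|_1+\|m_k-m_l\|,$$
*then $|S(x_k,u_k)|\le c\omega^2$ and $|R_{kl}|\le c\omega$. Moreover, to each $A'>0$ there corresponds a $B'$, independent of $\omega$, such that*
$$R_{kl}\ge A'\delta\Delta_{kl}-B'\omega^2\quad\text{for all }k,l.\tag{3.9}$$

*Proof.* Let $(\hat x_k,\hat u_k)$ be an $\omega$-net of $\Gamma$ with at most $c\omega^{-2n}$ points. Define numbers of size $1+O(\omega)$ by
$$\mu_k=1+\omega\big(\langle\nabla q(\hat u_k),\hat u_k\rangle-q(\hat u_k)+q^*(\hat x_k)\big),$$
$$\nu_k=1+\omega\big(\langle\nabla q^*(\hat x_k),\hat x_k\rangle-q^*(\hat x_k)+q(\hat u_k)\big),$$
and set
$$x_k=\frac{\hat x_k+\omega\nabla q(\hat u_k)}{\mu_k},\quad u_k=\frac{\hat u_k+\omega\nabla q^*(\hat x_k)}{\nu_k},\quad p_k=\frac{p(\hat u_k)}{\nu_k},\quad m_k=\frac{m(\hat x_k)}{\mu_k}.$$
Write $D_{kl}=D(\hat u_k,\hat u_l)+D^*(\hat x_l,\hat x_k)$, so that $0\le D_{kl}\le c$. Multiplying out, we find
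$$\mu_l\nu_kS(x_l,u_k)=S(\hat x_l,\hat u_k)+\omega D_{kl}+O(\omega^2).$$
For $k=l$ the right side is $O(\omega^2)$. In general, Proposition 3.1(2) gives
$$\tfrac12\omega D_{kl}-c\omega^2\le R_{kl}\le c\omega.$$
By Proposition 3.1(3), $\Delta_{kl}\le cL(\omega+D_{kl})^{1/2}$. Hence
$$A'\delta\Delta_{kl}\le cA'\omega\,(\omega^2+\omega D_{kl})^{1/2}\le\tfrac12(\omega^2+\omega D_{kl})+cA'^2\omega^2,$$
which proves Eq. (3.9). Q.E.D.

## 4. THE EXPONENT 2/3 FOR EVERY CONVEX BODY

We can now write down the system. Its unknown is $w=(x,a,b)$, where $a\in\mathbf R^I$ and $b$ has one component for each quadruple of Corollary 3.8. Define the residuals
$$r_l(w)=\sigma b_l+\langle p_l,a\rangle-S(x,u_l).$$
They all vanish at each of the points $w_k=(x_k,m_k,(R_{lk}/\sigma)_l)$. Since $|R_{lk}|/\sigma\le c\sigma$, we have $\|w_k-w_l\|\le c\Delta_{kl}$.

Fix constants $M\ge1+\max\|w_k\|$ and $A\ge2+\max\|p_k\|_1$, independent of $\omega$. With a constant $B$ to be chosen below, the system is
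$$\|w\|\le M,\tag{4.1}$$
$$a\ge0,\tag{4.2}$$
$$b_l\ge(A\delta\|w-w_l\|-B\omega^2)/\sigma\quad\text{for all }l,\tag{4.3}$$
$$|r_l(w)|\le\delta,\qquad|r_k(w)-r_l(w)|/\Delta_{kl}\le\delta\quad\text{for all }k,l.\tag{4.4}$$
Each norm or absolute value stands for the corresponding finite list of linear inequalities. Every row has sum norm at most $c$; for the last group this follows from the definition of $\Delta_{kl}$. The norm term in Eq. (4.3), a device familiar from robust optimization [3], absorbs the dependence of the errors on $w$.

PROPOSITION 4.5. *There is a constant $B$ such that the following holds for all small $\omega$. Let $C'$ be described by an $\eta$-perturbation of Eqs. (4.1)–(4.4), where $\eta=\delta/(2M+4)$. Then for each $k$ there is a $y$ in $C'$ with*
$$|y-x_k|\le c\delta\quad\text{and}\quad\langle u_k,x-y\rangle\le c\omega^2\ \text{ for all }x\text{ in }C'.$$

*Proof.* The perturbation adds an affine function $e(w)$ to the smaller side of each linear inequality. The perturbed form of Eq. (4.1) implies $\|w\|\le M+1$. On that set,
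$$|e(w)|\le\delta/2,\qquad|e(w)-e(w')|\le(\delta/2)\|w-w'\|.\tag{4.6}$$
We note also that $\delta\sigma\le\omega^2\le\delta/2$.

Fix $k$. The perturbed form of Eq. (4.2) reads $a_i\ge e_i(w)$. Put $\alpha_i=e_i(w_k)+\omega^2$, so that $\|\alpha\|\le\delta$.

We first construct points near $w_k$ with prescribed residuals. Let $\rho=(\rho_l)$ satisfy
$$|\rho_l|\le2\delta,\qquad|\rho_l-\rho_k|\le2\delta\Delta_{kl}\quad\text{for all }l.\tag{4.7}$$
Put $t=\langle p_k,\alpha\rangle-\rho_k=O(\delta)$ and $y=(1-t)x_k$. Let $w(\rho)=(y,m_k+\alpha,b)$, where $b$ is determined by $r_l(w(\rho))=\rho_l$. Then
$$\sigma b_l-R_{lk}=t(\langle x_k,u_l\rangle-1)+\langle p_k-p_l,\alpha\rangle+\rho_l-\rho_k=O(\delta\Delta_{kl}).\tag{4.8}$$
In particular $\|w(\rho)-w_k\|\le c\delta/\sigma\le\sigma$. By Eq. (4.6) and the choice of $\alpha$, the point $w(\rho)$ satisfies the perturbed forms of Eqs. (4.1) and (4.2).

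Also $\|w(\rho)-w_l\|\le c\Delta_{kl}$. In view of Eq. (4.8), the perturbed form of Eq. (4.3) holds as soon as
$$R_{lk}\ge c(A+1)\delta\Delta_{kl}-(B-1)\omega^2,$$
where $c$ does not depend on $B$. We fix $B$ so that Eq. (3.9) guarantees this. Since $w(0)$ also satisfies the perturbed form of Eq. (4.4), the perturbed system is consistent.

Now let $w^*=(x^*,a^*,b^*)$ maximize $\langle u_k,x\rangle$ over the solutions of the perturbed system, and put
$$d=\|w^*-w_k\|,\qquad\theta=\min(1,d+\sigma),\qquad\rho_l=(1-\theta)\,r_l(w^*).$$
This $\rho$ satisfies Eq. (4.7). We claim that $w(\rho)$ is a solution. Only Eq. (4.4) needs checking, and we may assume $\theta<1$, since otherwise $\rho=0$. Each of its perturbed rows has the form $\phi(r(w))+e(w)\le\delta$ with $\phi$ linear. Since $\|w(\rho)-w^*\|\le d+\sigma=\theta$, Eq. (4.6) gives
$$\phi(\rho)\le(1-\theta)(\delta-e(w^*))\le\delta-e(w^*)-\theta\delta/2\le\delta-e(w(\rho)).$$
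This proves the claim, so the corresponding $y=(1-t)x_k$ lies in $C'$.

Finally we compare $y$ with $x^*$. Because $w^*$ solves the perturbed system,
$$\sigma b_k^*\ge A\delta d-(B+1)\omega^2,\qquad a_i^*\ge\alpha_i-\omega^2-\delta d,\qquad|r_k(w^*)-\rho_k|\le2\delta(d+\sigma).$$
By the choice of $A$, therefore,
$$S(x^*,u_k)=\sigma b_k^*+\langle p_k,a^*\rangle-r_k(w^*)\ge t+(A-\|p_k\|_1-2)\delta d-c\omega^2\ge t-c\omega^2.$$
On the other hand, $S(y,u_k)=t+(1-t)S(x_k,u_k)\le t+c\omega^2$. Hence $\langle u_k,x^*-y\rangle\le c\omega^2$. Q.E.D.

The proposition says that near each pair of $\Gamma$ the perturbed set has a point and a direction which fail to be in normal position by only $O(\omega^2)$. This offsets the square root in Eq. (1.1) and gives our main result.

THEOREM 4.9. *For every convex body $C$ in $\mathbf R^n$ there exist positive constants $c$ and $\epsilon_0$ such that*
$$E(C,\epsilon)\le c\,(\epsilon\log(1/\epsilon))^{2/3}\quad\text{for }0<\epsilon\le\epsilon_0.$$
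*For each such $\epsilon$, this accuracy is attained by a normalized system with at most $c\,\epsilon^{-8n}$ inequalities and variables. If $n\ge3$, the exponent $\frac23$ cannot be increased for the cone $Z$, nor for any body in a dense $G_\delta$ set of convex bodies.*

*Proof.* Let $C'$ be as in Proposition 4.5, and put $y'=P_{C'}f$. Suppose first that $f$ is not interior to $C$. Then $f=x+\tau u$, where $x=P_Cf$, $(x,u)\in\Gamma$, and $0\le\tau\le c(1+|f|)$. Choose $(x_k,u_k)$ within $c\omega$ of $(x,u)$, and take $y$ from Proposition 4.5. Then $|y-x|\le c\omega$ and $|f-y-\tau u_k|\le c(1+\tau)\omega$. Since $\langle f-y',y-y'\rangle\le0$, we obtain
$$|y'-y|^2\le\langle f-y,y'-y\rangle\le c\tau\omega^2+c(1+\tau)\omega|y'-y|.$$
Hence $|y'-P_Cf|\le c\omega(1+|f|)$.

In particular every boundary point of $C$ is within $c\omega$ of $C'$. By convexity the same holds for every point of $C$, which settles the case of interior $f$.

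Dividing the rows and the auxiliary variables by constants normalizes the system. An $\epsilon$-perturbation of the normalized system is a $c_1\epsilon$-perturbation of Eqs. (4.1)–(4.4), with $c_1$ independent of $\omega$. We therefore choose $\omega$ so that
$$\omega^{3/2}/\log(1/\omega)=(2M+4)c_1\epsilon.$$
For small $\epsilon$ this gives $\epsilon^{2/3}\le\omega\le c(\epsilon\log(1/\epsilon))^{2/3}$. The numbers of rows and variables are at most $cL\omega^{-11n}\le c\epsilon^{-8n}$. The last assertion is contained in Theorem 2.5 and Corollary 2.11. Q.E.D.

Thus, in each fixed dimension $n\ge3$, the proportion of correct digits that can be guaranteed to pass from linear constraints to the metric projection is asymptotically one half without auxiliary variables and two thirds with them. Our systems are large and are built for a prescribed $\epsilon$. We do not know whether the logarithm is necessary, whether a single infinite system describing $C$ exactly can serve for all $\epsilon$, or what the best exponent is in an infinite dimensional Hilbert space.
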